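\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm,indentfirst}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ins}{\mathfrak{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Algorithmic Unsolvability of Min-Function Expected Residual Minimization with Stochastic $R_0$ Tensors}
\author{Claude}
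\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected residual minimization (ERM) problem of a stochastic $R_0$ tensor has a nonempty and bounded solution set. We show that this existence theorem cannot be made effective. We use the ``min'' function and exact rational data that are affine in one random variable with a fixed law. Let the order be at least three, and let the law be Poisson with rational mean or have a certain continuous piecewise linear density. For every $\kappa<1$, there is a dimension in which no algorithm always finds a global solution to relative error $\kappa$, even if every realization is strictly copositive. This is sharp, since the zero vector has relative error one. For the continuous density and order two, no algorithm always finds a point within distance one of the solution set, even if the realizations are uniformly positive definite. In each of these settings, it is undecidable whether a general instance has a solution, and whether its solution set is bounded.
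\end{abstract}

\section{Introduction}

A complementarity problem with random data seldom has a solution common to all realizations. Chen and Fukushima \cite{CF} therefore proposed to minimize the expected squared residual. For the stochastic linear complementarity problem, they showed that one observation with an $R_0$ matrix makes this expected residual minimization (ERM) problem solvable, and they proved the convergence of its discrete approximations. Fang, Chen and Fukushima \cite{FCF} introduced stochastic $R_0$ matrices, which are exactly the random matrices whose ERM solution set is nonempty and bounded for every random vector $\bq(\cdot)$. Further existence results appear in \cite{CZF,Zhang}.

Che, Qi and Wei \cite{CQW} extended this theory to the stochastic tensor complementarity problem (STCP), starting from the $R_0$ tensors of Song and Qi \cite{SQ}. Other structured tensors are treated in \cite{DCW,MZQ}. There are two natural ways to strengthen the results of \cite{CQW}. One is to locate a solution, or to say how many observations a discrete approximation needs in order to do so. The other is to give an exact criterion for a \emph{given} $\bq(\cdot)$ when the tensor is not stochastic $R_0$; two special cases are considered in \cite[Propositions 4.4 and 4.5]{CQW}.

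We show that neither can be done by an algorithm. Our results concern global solutions, the ``min'' function, and rational data that are affine in one scalar random variable $\omega$. The law of $\omega$ is fixed and \emph{admissible} in the sense of Definition \ref{def:adm}. Examples are the Poisson and geometric laws with rational parameters, and the continuous density (\ref{eq:density}). Our contributions are as follows.
\begin{enumerate}[(1)]
\item For every order at least three and every $\kappa<1$, there is a dimension in which no algorithm always finds an ERM solution to relative error $\kappa$ (Theorem \ref{thm:tensor}). In our instances every realization is strictly copositive and $\bq$ is deterministic. For a Poisson law, no computable sample size makes the discrete approximations reliable (Corollary \ref{cor:sample}).
\item For order two and the density (\ref{eq:density}), there is a dimension in which no algorithm always finds a point within distance one of the solution set (Theorem \ref{thm:matrix}). In our instances the realizations are uniformly positive definite.
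\item For the same orders and laws, with no structural assumption on the tensor, both the existence of a solution and the boundedness of the solution set are undecidable in some fixed dimension (Theorem \ref{thm:given}).
\end{enumerate}
In contrast, for a Poisson law and for (\ref{eq:density}), the stochastic $R_0$ property is decidable and makes the optimal value computable (Proposition \ref{prop:positive}). The obstruction in (1) and (2) thus comes from distant points with nearly equal objective values.

The closest lower bounds known to us are of three kinds. First, linear two-stage stochastic programs are $\#$P-hard \cite{DS,HKW}, and many tensor problems are NP-hard \cite{HL}. Second, minimizers can fail to be computable when the objective is an arbitrary computable function \cite{Specker}, or when the data are real numbers known only through approximations \cite{BHV,LBK}. Our input is instead a finite list of exact rational numbers. Third, Hilbert's tenth problem gives undecidability when integer variables \cite{Jeroslow} or the sine function \cite{Richardson} are available. We borrow from Richardson \cite{Richardson} the idea of penalizing the distance to the integers and then rounding. The ERM problem has neither integer variables nor periodic functions, and its only constraint is nonnegativity. The new work is to obtain such a penalty from the expectation alone, while every realization is strictly copositive or positive definite.

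We write $\|\cdot\|$ for the Euclidean norm, $\R^I_+$ for the nonnegative orthant, $\Nat=\{0,1,2,\dots\}$, and $t_+=\max(t,0)$. Vectors are bold lowercase letters, matrices are bold capitals, and tensors are calligraphic. The minimum of two vectors is taken componentwise. A polynomial is called rational if its coefficients are rational. The words ``one can construct'' always refer to an algorithm.

Section \ref{sec:2} formulates the problem and records what can be computed. Section \ref{sec:3} encodes Diophantine equations by expectations. Section \ref{sec:4} builds the tensors and matrices and proves the main theorems. Section \ref{sec:5} lists some open questions.

\section{Stochastic tensor complementarity problems with affine data}\label{sec:2}

Let $T_{N,I}$ be the space of real tensors of order $N\geq2$ and dimension $I$. For $\A\in T_{N,I}$, put
\[
(\A\bx^{N-1})_i=\sum_{i_2,\dots,i_N=1}^I a_{ii_2\dots i_N}x_{i_2}\cdots x_{i_N},\qquad \A\bx^N=\bx^\top\A\bx^{N-1}.
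\]
Any $I$ rational forms of degree $N-1$ are the components of $\A\bx^{N-1}$ for a rational tensor $\A$. The tensor is \emph{strictly copositive} if $\A\bx^N>0$ for all nonzero $\bx\in\R^I_+$.

Fix a random variable $\omega\geq0$ with $\E\{\omega^2\}<\infty$. An \emph{instance} consists of rational $\A_0,\A_1\in T_{N,I}$ and $\bq_0,\bq_1\in\mathbb{Q}^I$. It defines
\[
\A(\omega)=\A_0+\omega\A_1,\quad \bq(\omega)=\bq_0+\omega\bq_1,\quad F(\bx,\omega)=\A(\omega)\bx^{N-1}+\bq(\omega).
\]
The STCP asks for $\bx$ with $\min(\bx,F(\bx,\omega))=\bo$, and ${\rm ERM}(\A(\cdot),\bq(\cdot))$ is the problem
\begin{equation}\label{eq:erm}
\min_{\bx\in\R^I_+}\ G(\bx):=\E\{\|\min(\bx,F(\bx,\omega))\|^2\}.
\end{equation}
A \emph{solution} of an instance means a global solution of (\ref{eq:erm}). We call $F_i$ the \emph{row} of the variable $x_i$; it contributes $\E\{\min(x_i,F_i)^2\}$ to $G$. A \emph{discrete approximation} replaces the expectation by the average over finitely many independent observations of $\omega$.

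Following \cite{CQW}, $\A(\cdot)$ is a \emph{stochastic $R_0$ tensor} if $\bx=\bo$ is the only vector in $\R^I_+$ with $\A(\omega)\bx^{N-1}\geq\bo$ and $\A(\omega)\bx^N=0$ almost surely. This holds whenever the realizations are strictly copositive.

Let $G_0$ be the objective (\ref{eq:erm}) with $\bq\equiv\bo$. If $\A(\cdot)$ is stochastic $R_0$, the continuous function $\sqrt{G_0}$ has a positive minimum $\rho_0$ on $\{\bx\geq\bo:\|\bx\|_1=1\}$. For $a\geq0$ and $\lambda\geq1$, we have $|\min(\lambda a,\lambda^{N-1}b)|\geq\lambda|\min(a,b)|$. The triangle inequality then gives
\begin{equation}\label{eq:coercive}
\sqrt{G(\bx)}\geq\rho_0\|\bx\|_1-\sqrt{\E\{\|\bq(\omega)\|^2\}}\qquad(\bx\geq\bo,\ \|\bx\|_1\geq1).
\end{equation}
So the solution set is nonempty and compact, as in \cite{CQW}.

Our two main examples of laws are the Poisson law with a positive rational mean, and the law on $\Omega=[0,\infty)$ with the continuous decreasing density
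\begin{equation}\label{eq:density}
f(t)=\frac13\sum_{k=1}^\infty2^{-k}(k-t)_+ .
\end{equation}
The graph of $f$ is the broken line through the points $(k,\frac23\,2^{-k})$, $k\in\Nat$. Its first two moments are $13/9$ and $25/6$.

\begin{proposition}\label{prop:positive}
Let $\omega$ have one of these two laws.
\begin{enumerate}[{\rm (i)}]
\item It is decidable whether $\A(\cdot)$ is a stochastic $R_0$ tensor.
\item If it is, then $\min G$ can be computed to any prescribed accuracy.
\end{enumerate}
\end{proposition}
\begin{proof}
The convex hull of the support of $\omega$ is $[0,\infty)$. Hence $\A(\cdot)$ is stochastic $R_0$ if and only if no nonzero $\bx\geq\bo$ satisfies $\A_j\bx^{N-1}\geq\bo$ and $\A_j\bx^N=0$ for both $j=0,1$. This is a first-order statement about the real field, and such statements are decidable \cite{Tarski}.

The functions $G$ and $G_0$ can be evaluated to any accuracy at rational points, and they have computable Lipschitz constants on each ball. A grid search therefore gives a positive lower bound for $\rho_0$. By (\ref{eq:coercive}) and $G(\bo)\leq\E\{\|\bq(\omega)\|^2\}$, we obtain a ball containing all solutions. A grid search in this ball proves (ii).
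\end{proof}

We need two facts from computability theory. Fix a standard enumeration of Turing machines, and for $j\geq1$ let
\[
S_j=\{e\in\Nat:\text{machine $e$ halts on input $e$ with output $j$}\}.
\]
These sets are recursively enumerable and pairwise disjoint. The first fact is the usual diagonal argument:
\begin{equation}\label{eq:diag}
\text{for every computable $g:\Nat\to\{1,\dots,J\}$, there is $e$ with $e\in S_{g(e)}$.}
\end{equation}
Indeed, take for $e$ the number of a machine that computes $g$. In particular $S_1$ is undecidable, since otherwise we could take $g=2$ on $S_1$ and $g=1$ elsewhere.

The second fact is the theorem of Davis, Putnam, Robinson and Matiyasevich. We combine it with Skolem's reduction of the degree, which introduces a new unknown for each product.

\begin{theorem}[\cite{Davis,Matiyasevich}]\label{thm:dprm}
For every recursively enumerable $S\subset\Nat$, there are finitely many integer polynomials in $e,t_1,\dots,t_p$, of degree at most two, such that $e\in S$ if and only if they have a common zero $\mathbf{t}\in\Nat^p$.
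\end{theorem}

A family of instances $(\Ins_e)_{e\in\Nat}$ is \emph{computable} if one can construct $\Ins_e$ from $e$.

\section{Expected residuals and Diophantine equations}\label{sec:3}

\subsection{Admissible random variables}

Define
\[
\psi(t)=\E\{(\omega-t)_+^2\},\qquad \Psi(a,b)=\E\{(b\omega-a)_+^2\}.
\]
Thus $\Psi(a,b)$ is the contribution of a row $a-\omega b$ whose variable is zero. We have $\Psi(\lambda a,\lambda b)=\lambda^2\Psi(a,b)$ for $\lambda\geq0$, and $\Psi(t,1)=\psi(t)$.

\begin{definition}\label{def:adm}
A random variable $\omega\geq0$ is \emph{admissible} if its first two moments are finite and rational, and there exist rational numbers $\lambda_1,\dots,\lambda_L$, $\tau_1,\dots,\tau_L$ and $C$, with $\tau_l\geq0$ and $C\geq1$, and a nonincreasing function $w:[0,\infty)\to(0,1]$, such that
\[
\pi(t):=\sum_{l=1}^L\lambda_l\psi(t+\tau_l)
\]
vanishes on $\Nat$ and satisfies
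\begin{equation}\label{eq:adm}
w(t)\dist(t,\Z)^4\leq\pi(t)\leq Cw(t)\qquad(t\geq0).
\end{equation}
\end{definition}

An admissible variable is unbounded, because $\pi(k+\frac12)>0$ for all $k\in\Nat$. The constructions below use only finitely many rational constants that depend on the law. They never evaluate $w$.

\begin{proposition}\label{prop:adm}
The random variable $\omega$ is admissible in each of the following cases.
\begin{enumerate}[{\rm (i)}]
\item $\omega$ takes values in $\Nat$, its first two moments are rational, and $\mathbb{P}\{\omega=k\}$ is positive and nonincreasing for $k\geq k_0$, for some $k_0\in\Nat$. This includes the Poisson and geometric laws with rational parameters.
\item $\omega$ has the density {\rm(\ref{eq:density})}.
\end{enumerate}
\end{proposition}
\begin{proof}
For $r\in\{2,4\}$, consider the B-spline \cite{deBoor}
\[
B_r(t)=\sum_{l=0}^{r+1}(-1)^l\binom{r+1}{l}\Big(t-\frac{l}{r+1}\Big)_+^r .
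\]
It is positive on $(0,1)$, zero elsewhere, symmetric about $\frac12$, and equal to $t^r$ on $[0,\frac1{r+1}]$. Hence there is a rational $c\in(0,1]$ with $c\dist(t,\Z)^4\leq B_r(t)\leq1/c$ on $[0,1]$. In both cases we take $C=c^{-2}$.

In case (i), let
\[
\pi(t)=\sum_{l=0}^3(-1)^l\binom3l\psi\Big(t+k_0+\frac l3\Big)=\E\{B_2(\omega-k_0-t)\}.
\]
This equals $\mathbb{P}\{\omega=k_0+\lceil t\rceil\}B_2(\lceil t\rceil-t)$, so we can take $w(t)=c\,\mathbb{P}\{\omega=k_0+\lceil t\rceil\}$.

In case (ii), integration gives
\begin{equation}\label{eq:psi}
\psi(t)=\frac1{36}\sum_{k=1}^\infty2^{-k}(k-t)_+^4\qquad(t\geq0).
\end{equation}
Let $\pi(t)=\sum_{l=0}^5(-1)^l\binom5l\psi(t+l/5)$. This equals $2^{-\lceil t\rceil}B_4(\lceil t\rceil-t)/36$, so we can take $w(t)=c\,2^{-\lceil t\rceil}/36$.
\end{proof}

From now on $\omega$ is admissible. Rows make nonnegative contributions to $G$, whereas we need combinations with coefficients of both signs. The next lemma handles this. Let $V$ be a finite-dimensional $\mathbb{Q}$-vector space of rational polynomials. A \emph{$V$-sum} is a function $\sum_{i=1}^m\Psi(\alpha_i,\beta_i)$ with $\alpha_i,\beta_i\in V$.

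\begin{lemma}\label{lem:sum}
The following statements hold.
\begin{enumerate}[{\rm (i)}]
\item A nonnegative rational combination of $V$-sums is a $V$-sum.
\item A positive semidefinite rational quadratic form in elements of $V$ is a $V$-sum.
\item Any rational combination of functions $\Psi(\alpha,\beta)$ with $\alpha,\beta\in V$ is a $V$-sum plus a rational quadratic form in elements of $V$.
\end{enumerate}
One can construct these representations. Their lengths are bounded in terms of $\dim V$ and the number of given terms.
\end{lemma}
\begin{proof}
Every nonnegative rational number is a sum of four rational squares, so (i) follows from the homogeneity of $\Psi$. Next,
\[
\Psi(a,b)+\Psi(-a,-b)=a^2-2ab\,\E\{\omega\}+b^2\,\E\{\omega^2\}.
\]
This identity removes negative coefficients and proves (iii). With $b=0$, it shows that $\alpha^2$ is a $V$-sum for $\alpha\in V$. Then (ii) follows by completing squares in a basis of $V$.
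\end{proof}

We can always lengthen a $V$-sum by adding terms $\Psi(0,0)$. This will let us keep the dimension of our instances fixed.

\subsection{An encoding of quadratic systems}

We call a function on $\R^n$ \emph{elementary} if it is given as
\begin{equation}\label{eq:elem}
H(\by)=Q(\by)+\sum_i\gamma_i\Psi(\alpha_i(\by),\beta_i(\by)),
\end{equation}
where the sum is finite, $Q$ is a rational polynomial of degree at most four, $\gamma_i\in\mathbb{Q}$, and $\alpha_i,\beta_i$ are rational linear forms.

The next lemma represents an integer vector as a ratio $\mathbf{a}/b$ of bounded variables. It offers a reward that is too small to pay for an error large enough to spoil rounding.

\begin{lemma}\label{lem:code}
Let $\mathcal{P}$ be a finite set of integer polynomials of degree at most two in $p$ unknowns, and let $n=p+3$. One can construct an elementary function $H$ of $\by=(a_1,\dots,a_p,b,c,d)$, with $H(\bo)=0$ and with $(p+1)L$ terms $\Psi$, that has the following properties. Here $s=b+a_1+\dots+a_p$.
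\begin{enumerate}[{\rm (a)}]
\item If $\by\geq\bo$ and $b=0$, then $H(\by)\geq0$.
\item If $\by\in[0,3]^n$, $b>0$ and $H(\by)\leq0$, then $s\geq\frac12$ and $\mathcal{P}$ has a common zero in $\Nat^p$.
\item If $\mathcal{P}$ has a common zero in $\Nat^p$, then $H(\by)<0$ for some $\by\in[0,1]^n$ with $\|\by\|_1\leq3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda\geq1$ be an integer that bounds the sum of the absolute values of the coefficients of each $P\in\mathcal{P}$. Put $\delta=(6\Lambda)^{-2}$ and
\[
\Pi(a,b)=\sum_{l=1}^L\lambda_l\Psi(a+\tau_lb,b).
\]
For $a\geq0$, we have $\Pi(a,0)=0$, and $\Pi(a,b)=b^2\pi(a/b)$ if $b>0$. Each $b^2P(\mathbf{a}/b)$ is a quadratic form in $(\mathbf{a},b)$. Define
\begin{equation}\label{eq:H}
\begin{split}
H(\by)={}&\sum_{P\in\mathcal{P}}\big(b^2P(\mathbf{a}/b)\big)^2+b^2(s-1)^2+(d-b^2)^2+(4c-bd)^2\\
&+\sum_{j=1}^p\Pi(a_j,b)-R,\qquad\text{where } R=\frac{\delta^2}{C}\,\Pi\Big(d+\frac c2,\,c\Big).
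\end{split}
\end{equation}
On $\R^n_+$, every summand other than $-R$ is nonnegative. By (\ref{eq:adm}),
\begin{equation}\label{eq:reward}
0\leq R\leq\delta^2c^2,\qquad\text{and}\qquad R\leq\delta^2c^2w(d/c)\quad\text{if }c>0.
\end{equation}

(a) If $b=0$, then $H(\by)\geq16c^2-\delta^2c^2\geq0$.

(b) Each nonnegative summand in (\ref{eq:H}) is at most $R$. If $c=0$, this forces $d=b^2$ and $bd=0$, which is impossible. So $c>0$. From $|4c-bd|\leq\delta c$, we get $bd\geq3c$. Hence $|d-b^2|\leq\delta c\leq\delta bd/3\leq\delta d$. It follows that
\[
d\leq\tfrac32b^2,\qquad c\leq\tfrac12b^3,\qquad d/c\geq3/b.
\]
Next, $|s-1|\leq\delta c/b\leq\frac92\delta$, so $\frac12\leq s\leq\frac32$.

Put $\mathbf{t}=\mathbf{a}/b$ and $M=1+\sum_jt_j=s/b$. Then $t_j\leq M\leq d/c$. Since $w$ is nonincreasing, (\ref{eq:adm}) and (\ref{eq:reward}) give
\[
b^2w(M)\dist(t_j,\Z)^4\leq\Pi(a_j,b)\leq R\leq\delta^2b^6w(M).
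\]
Thus a nearest integer $k_j$ to $t_j$ satisfies $|k_j-t_j|\leq\sqrt\delta\,b$ and $0\leq k_j\leq M$. When $\mathbf{t}$ is replaced by $\mathbf{k}$, a monomial of degree at most two changes by at most $2M\sqrt\delta\,b\leq3\sqrt\delta$. Also $|P(\mathbf{t})|\leq\delta c/b^2\leq\frac32\delta$ for $P\in\mathcal{P}$. Therefore
\[
|P(\mathbf{k})|\leq\tfrac32\delta+3\Lambda\sqrt\delta\leq\tfrac1{24}+\tfrac12<1.
\]
Since $P(\mathbf{k})$ is an integer, it is zero.

(c) Given a common zero $\mathbf{k}$, take $b=(1+\sum_jk_j)^{-1}$, $\mathbf{a}=b\mathbf{k}$, $d=b^2$ and $c=b^3/4$. Then $s=1$, so $\by\in[0,1]^n$ and $\|\by\|_1\leq3$. All summands in (\ref{eq:H}) other than $-R$ vanish. Since $d/c=4/b$ is an integer, $R=\delta^2c^2\pi(4/b+\frac12)/C>0$.
\end{proof}

\section{Unsolvability of ${\rm ERM}(\A(\cdot),\bq(\cdot))$}\label{sec:4}

\subsection{Strictly copositive tensors}

We first realize homogeneous analogues of (\ref{eq:elem}) by ERM problems. The realization must be exact, because the negative values in Lemma \ref{lem:code} can be arbitrarily close to zero.

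\begin{lemma}\label{lem:tensor}
Let $N\geq3$. Let $W$ be a function on $\R^n$ given as a rational quartic form plus a rational combination of terms $\Psi(\alpha,\beta)$, where $\alpha,\beta$ are rational quadratic forms. One can construct an instance of order $N$, in variables $\bx=(\by,\bz)$ with $\by\in\R^n$, such that:
\begin{enumerate}[{\rm (i)}]
\item $\A(\omega)$ is strictly copositive for every $\omega\geq0$, and $\bq$ is deterministic;
\item every solution has $\bz=\bo$ and $\by\neq\bo$, and $\by/\|\by\|$ minimizes $W$ over the unit vectors in $\R^n_+$.
\end{enumerate}
The dimension depends only on $n$ and the number of terms $\Psi$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\sigma=y_1+\dots+y_n$, and let $V$ be the space of rational quadratic forms in $\by$. By Lemma \ref{lem:sum} (iii), $W-\sigma^2\|\by\|^2$ is a $V$-sum plus a rational quadratic form in the $n^2$ products $y_jy_k$. The sum of the squares of these products is $\|\by\|^4$. So, by Lemma \ref{lem:sum} (ii), we can find an integer $C_1$ with
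\begin{equation}\label{eq:U}
U(\by):=W(\by)+C_1\|\by\|^4=\sigma^2\|\by\|^2+\sum_{i=1}^m\Psi(\alpha_i(\by),\beta_i(\by)),
\end{equation}
where $m\geq1$ and $\alpha_i,\beta_i\in V$. The function $U$ is homogeneous of degree four and positive on $\R^n_+\setminus\{\bo\}$.

The function $t\mapsto\E\{\min(1,|\omega-t|)^2\}$ is continuous and positive, and tends to $1$ as $|t|\to\infty$. Fix a rational lower bound $\nu>0$ for it, and put
\[
\theta_0=\frac1{2+2\E\{\omega\}},\qquad \rho=\frac{\theta_0}{m+1},\qquad c_0=\min\Big(\frac1{16n},\nu\rho^2\Big).
\]
Choose a rational $\varepsilon\in(0,\frac1{2n}]$ such that, for all $i$ and all unit vectors $\bu$,
\begin{equation}\label{eq:eps}
\varepsilon|\alpha_i(\bu)|\leq\theta_0,\qquad\varepsilon|\beta_i(\bu)|\leq\theta_0,\qquad\varepsilon^2U(\bu)<c_0.
\end{equation}
Such an $\varepsilon$ can be computed from the coefficients, since $\Psi(a,b)\leq\E\{(b\omega-a)^2\}$.

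Let $\bz=(z_0,\dots,z_m)$, and write
\[
\zeta=z_0+\dots+z_m,\qquad \ell=\sigma^{N-3}\|\by\|^2,\qquad\theta=\zeta^{N-2}(\zeta-\sigma).
\]
The rows are
\begin{align*}
F_{y_k}&=y_k\sigma^{N-3}\big(\varepsilon\sigma+(n+1)(1+\omega)\zeta\big)&&(1\leq k\leq n),\\
F_{z_0}&=\ell-1+(1+\omega)\theta,\\
F_{z_i}&=\varepsilon\sigma^{N-3}\big(\alpha_i(\by)-\omega\beta_i(\by)\big)+(1+\omega)\theta&&(1\leq i\leq m).
\end{align*}
Apart from the constant $-1$, these are rational forms of degree $N-1$ that are affine in $\omega$. So they define an instance with deterministic $\bq$. On the orthant we have
\begin{equation}\label{eq:ell}
\ell\leq\sigma^{N-1}\leq n\ell.
\end{equation}

\emph{Proof of} (i). For $\bx\geq\bo$ and $\omega\geq0$, (\ref{eq:eps}) shows that the homogeneous part of each $F_{z_i}$ is at least $(1+\omega)(\theta-\ell)$. Hence
\[
\A(\omega)\bx^N\geq\varepsilon\sigma\ell+(1+\omega)\zeta(n\ell+\theta).
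\]
Here $n\ell+\theta\geq\sigma^{N-1}+\zeta^{N-2}(\zeta-\sigma)\geq0$. The first term on the right is positive if $\by\neq\bo$. The second is positive if $\by=\bo$ and $\bz\neq\bo$.

\emph{Proof of} (ii). We divide the orthant into three parts.

\emph{Case 1: $\bz=\bo$.} Write $\by=\|\by\|\bu$ with a unit vector $\bu\geq\bo$. If $\ell\leq1$, then $\sigma^{N-2}\leq n$ by (\ref{eq:ell}), so $\varepsilon\sigma^{N-2}\leq\frac12$. Thus $\min(y_k,F_{y_k})=F_{y_k}$, and (\ref{eq:U}) gives
\[
G(\by,\bo)=(1-\ell)^2+\varepsilon^2\sigma^{2(N-3)}U(\by)=(1-\ell)^2+\varepsilon^2\ell^2U(\bu).
\]
For $\ell\geq1$, the row of $z_0$ contributes nothing, and the other contributions are nondecreasing along the ray through $\bu$. So the minimum on this ray is attained only at $\ell=(1+\varepsilon^2U(\bu))^{-1}\in(0,1)$, and it equals
\[
\frac{\varepsilon^2U(\bu)}{1+\varepsilon^2U(\bu)}.
\]
This value is strictly increasing in $W(\bu)$. Consequently $G(\cdot,\bo)$ has a minimum $G_*<c_0$. At each of its minimizers, $0<\ell<1$ and $\bu$ minimizes $W$. It remains to show that $G>G_*$ when $\bz\neq\bo$.

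\emph{Case 2: $0<\zeta\leq\sigma$.} Now $\theta\leq0$, so
\[
\min(z_i,F_{z_i}(\by,\bz,\omega))^2\geq\min(0,F_{z_i}(\by,\bz,\omega))^2\geq\min(0,F_{z_i}(\by,\bo,\omega))^2.
\]
The rows of $\by$ contribute
\begin{equation}\label{eq:yrows}
\|\by\|^2\,\E\Big\{\min\Big(1,\ \varepsilon\sigma^{N-2}+(n+1)(1+\omega)\sigma^{N-3}\zeta\Big)^2\Big\}.
\end{equation}
This is at least its value at $\zeta=0$, and is strictly larger if $\ell\leq1$. If $\ell>1$, then $G(\by,\bo)>G_*$ by Case 1. In either event $G(\by,\bz)>G_*$.

\emph{Case 3: $\zeta>\sigma$.} We show that $G\geq c_0$.

Suppose that $\ell\geq\frac14$. Then $\sigma^2\geq\frac14$ by (\ref{eq:ell}), so $\|\by\|^2\geq\frac1{4n}$. Since $\sigma^{N-2}\|\by\|\geq\ell$, the contribution (\ref{eq:yrows}) is at least $\min(\|\by\|^2,\ell^2)\geq c_0$.

Suppose that $\ell<\frac14$ and $\theta\leq\theta_0$. Then $\E\{F_{z_0}\}\leq-\frac14$. By Jensen's inequality, the row of $z_0$ contributes at least $\frac1{16}$.

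Finally, suppose that $\ell<\frac14$ and $\theta>\theta_0$. Then $\zeta^{N-1}>\theta_0$, so $\zeta>\theta_0$, and $z_i\geq\rho$ for some $i\in\{0,\dots,m\}$. By (\ref{eq:eps}), the coefficient of $\omega$ in $F_{z_i}$ is at least $\theta-\theta_0\ell\geq\theta_0/2\geq\rho$. Hence $|F_{z_i}|\geq\rho|\omega-t|$ for some real $t$ that does not depend on $\omega$. Therefore
\[
|\min(z_i,F_{z_i})|\geq\min(z_i,|F_{z_i}|)\geq\rho\min(1,|\omega-t|),
\]
and $G\geq\nu\rho^2\geq c_0$.
\end{proof}

\begin{theorem}\label{thm:tensor}
Let $\omega$ be admissible, $N\geq3$ and $0\leq\kappa<1$. There are an integer $I$ and a computable family $(\Ins_e)$ of instances of order $N$ and dimension $I$ with the following properties.
\begin{enumerate}[{\rm (i)}]
\item In each instance, $\A(\omega)$ is strictly copositive for every $\omega\geq0$, $\bq$ is deterministic, and $\bo$ is not a solution. In particular, $\A(\cdot)$ is a stochastic $R_0$ tensor.
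\item For every computable map $e\mapsto\bx_e\in\mathbb{Q}^I$, there is $e$ such that
\[
\|\bx_e-\bx_*\|>\kappa\|\bx_*\|\quad\text{for every solution $\bx_*$ of $\Ins_e$.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first homogenize the function $H$ of Lemma \ref{lem:code}. Add a variable $y_{n+1}$, put $h=(y_1+\dots+y_{n+1})/3$, and, in the notation (\ref{eq:elem}), define
\begin{equation}\label{eq:hat}
\widehat H(\by,y_{n+1})=h^4Q(\by/h)+\sum_i\gamma_i\Psi(h\alpha_i(\by),h\beta_i(\by)).
\end{equation}
This function has the form required in Lemma \ref{lem:tensor}, and it equals $h^4H(\by/h)$ for $h>0$. On the nonzero points of the orthant, $\by/h$ ranges over all nonnegative vectors with coordinate sum at most $3$. By Lemma \ref{lem:code}, $\widehat H$ takes a negative value on the orthant if and only if $\mathcal{P}$ has a common zero in $\Nat^p$.

Fix an integer $J>(1-\kappa^2)^{-1}$. For $1\leq j\leq J$ and $e\in\Nat$, let $\widehat H_{j,e}$ be the function (\ref{eq:hat}) for the system that expresses $e\in S_j$ in Theorem \ref{thm:dprm}. Using disjoint blocks of variables, put
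\[
W_e(\by^1,\dots,\by^J)=\sum_{j=1}^J\widehat H_{j,e}(\by^j).
\]
Let $\Ins_e$ be the instance given by Lemma \ref{lem:tensor}. Its dimension does not depend on $e$, and (i) holds.

Suppose that $e\in S_j$. Then $\widehat H_{j,e}$ has a minimum $-\mu<0$ on the nonnegative unit vectors. The other summands are nonnegative, because the sets $S_1,\dots,S_J$ are disjoint. So $W_e\geq-\mu\|\by^j\|^4$, and each minimizer of $W_e$ on the nonnegative unit vectors is supported on block $j$. By Lemma \ref{lem:tensor}, so is each solution $\bx_*$ of $\Ins_e$.

For $\bx\in\R^I$, let $\bx^j$ be its part in block $j$. Call this block \emph{heavy} if $\bx\neq\bo$ and $\|\bx^j\|^2\geq(1-\kappa^2)\|\bx\|^2$. A vector has at most $(1-\kappa^2)^{-1}$ heavy blocks. We claim that, for every solution $\bx_*$ of $\Ins_e$,
\begin{equation}\label{eq:heavy}
e\in S_j\ \text{ and }\ \|\bx-\bx_*\|\leq\kappa\|\bx_*\|\quad\Longrightarrow\quad\text{block $j$ of $\bx$ is heavy.}
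\end{equation}
Indeed, $\bx\neq\bo$, and the distance from $\bx_*$ to the line $\R\bx$ is at most $\kappa\|\bx_*\|$. Hence
\[
(1-\kappa^2)\|\bx\|^2\|\bx_*\|^2\leq(\bx^\top\bx_*)^2\leq\|\bx^j\|^2\|\bx_*\|^2.
\]

Now let $g(e)$ be the first block of $\bx_e$ that is not heavy. The function $g$ is computable, so (\ref{eq:diag}) gives $e\in S_{g(e)}$ for some $e$. For this $e$, (\ref{eq:heavy}) proves (ii).
\end{proof}

The range $\kappa<1$ cannot be enlarged, since $\bx_e=\bo$ has relative error exactly $1$. The same instances give a lower bound for discrete approximations.

\begin{corollary}\label{cor:sample}
Let $\omega$ be Poisson with a positive rational mean, $N\geq3$, $0\leq\kappa<1$ and $0<\eta<1$. The family in Theorem {\rm\ref{thm:tensor}} can be chosen with the following property. For every computable $M:\Nat\to\{1,2,\dots\}$, there is $e$ such that, with probability greater than $1-\eta$, the discrete approximation of $\Ins_e$ with $M(e)$ observations has a global solution $\widehat\bx$ satisfying
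\[
\|\widehat\bx-\bx_*\|>\kappa\|\bx_*\|\quad\text{for every solution $\bx_*$ of $\Ins_e$.}
\]
\end{corollary}
\begin{proof}
Take $J>2/(\eta(1-\kappa^2))$. By (\ref{eq:coercive}), applied to the empirical law, each discrete approximation has a nonempty compact solution set. Let $\widehat\bx$ be its lexicographically least element.

For a given sample in $\Nat^{M(e)}$, the assertion that block $j$ of $\widehat\bx$ is heavy is a first-order statement about the real field, provided that $\kappa$ is rational. We may assume this after increasing $\kappa$ slightly. The assertion is then decidable \cite{Tarski}. By enumerating the samples, we can compute its probability $P_j(e)$ to any accuracy.

Since $\sum_jP_j(e)\leq(1-\kappa^2)^{-1}$, some $P_j(e)$ is less than $\eta/2$. So we can compute an index $g(e)$ with $P_{g(e)}(e)<\eta$. Now apply (\ref{eq:diag}) and (\ref{eq:heavy}).
\end{proof}

\subsection{Positive definite matrices}

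For $N=2$ the rows are affine in $\bx$, so the quartic terms of $H$ must also come from the expectation. In this subsection $\omega$ has the density (\ref{eq:density}). By (\ref{eq:psi}), $\psi$ agrees on $[0,1]$ with the polynomial
\[
\chi(t)=\tfrac1{36}(t^4-8t^3+36t^2-104t+150),
\]
for which $\chi'''(\frac12)=-1$ and $\chi^{(4)}=\frac23$.

\begin{lemma}\label{lem:matrix}
Let $\omega$ have the density {\rm(\ref{eq:density})}, and let $H$ be an elementary function on $\R^n$ with $H(\bo)=0$. One can construct a number $K>0$ and an instance of order two, with matrix $\mathbf{A}(\omega)$, such that:
\begin{enumerate}[{\rm (i)}]
\item $\bx^\top\mathbf{A}(\omega)\bx\geq\frac12\|\bx\|^2$ for all $\bx\in\R^I$ and $\omega\geq0$;
\item the first $n$ coordinates of every solution minimize
\begin{equation}\label{eq:HK}
H(\by)+K\sum_{k=1}^n(y_k-1)_+^2\quad\text{over }\by\in[0,3]^n.
\end{equation}
\end{enumerate}
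The dimension $I$ depends only on $n$ and the number of terms $\Psi$.
\end{lemma}
\begin{proof}
\emph{Step 1: a concave contribution.} Let $\eta\in(0,\frac18]$ be a rational number to be chosen, and put $Y=\eta^{-3}$. Give a variable $u$ the row $2u-Y-\omega$, and write
\[
u=Y+t,\qquad t=\tfrac12+\eta\xi.
\]
The residual is $u-(\omega-t)_+$, so this row contributes $\Gamma(\xi)=u^2+u\psi'(t)+\psi(t)$. For $\xi\in[-1,4]$, we have $t\in[0,1]$ and
\[
\Gamma(\xi)=Y^2+Y\big(2t+\chi'(t)\big)+t^2+t\chi'(t)+\chi(t).
\]
Expansion at $t=\frac12$ gives
\begin{equation}\label{eq:Gamma}
\Gamma(\xi)=l_\eta(\xi)-\frac{\xi^2}{2\eta}+r_\eta(\xi)\qquad(-1\leq\xi\leq4).
\end{equation}
Here $l_\eta$ is rational and affine, and
\[
r_\eta(\xi)=\tfrac19\xi^3+t^2+t\chi'(t)+\chi(t)
\]
is a rational quartic in $\xi$ whose coefficients are bounded independently of $\eta$.

\emph{Step 2: exact cancellation.} Take $n$ such variables $u_k$, with corresponding coordinates $\xi_k$. Let $V$ be the space of rational affine functions of $(\by,\bxi)$, and let $\mathbb{B}=[0,3]^n\times[-1,4]^n$.

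Let $\lambda$ be a rational linear form with $|\lambda|\leq\frac14$ on $\mathbb{B}$, and put $\psi_j=\Psi(\frac12+j\lambda,1)$ for $|j|\leq2$. On $\mathbb{B}$ we have $\psi_j=\chi(\frac12+j\lambda)$, and hence
\begin{align*}
\psi_2-2\psi_1+2\psi_{-1}-\psi_{-2}&=-2\lambda^3,\\
\psi_2-4\psi_1+6\psi_0-4\psi_{-1}+\psi_{-2}&=\tfrac23\lambda^4.
\end{align*}
By polarization, every monomial of degree three or four is a rational combination of such powers. By Lemma \ref{lem:sum} (iii), each of these monomials, and also its negative, agrees on $\mathbb{B}$ with a $V$-sum plus a rational polynomial of degree at most two. The terms $\gamma_i\Psi(\alpha_i,\beta_i)$ of $H$ have such representations too. Fix all of these representations, which do not involve $\eta$. Taking nonnegative combinations of them, we obtain
\begin{equation}\label{eq:RS}
H(\by)-\|\by\|^2-\sum_{k=1}^nr_\eta(\xi_k)=R_\eta+Q_\eta\quad\text{on }\mathbb{B}.
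\end{equation}
Here $R_\eta$ is a $V$-sum, and $Q_\eta$ is a rational polynomial of degree at most two whose coefficients are bounded independently of $\eta$.

Consider
\[
T=Q_\eta+\frac1\eta\Big(\|\bxi-\by\|^2+\frac12\|\bxi\|^2\Big)-\sum_{k=1}^nl_\eta(\xi_k)+C_0.
\]
The form in parentheses is positive definite in $(\by,\bxi)$. By trying $\eta=\frac18,\frac19,\dots$, we therefore find $\eta$ for which the quadratic part of $T$ is positive definite. We then choose an integer $C_0\geq0$ such that $T\geq0$ on $\R^{2n}$. By Lemma \ref{lem:sum} (ii), $T$ is a $V$-sum. Put $K=C_0+1$. Since $(y_k-1)_+^2=\Psi(1-y_k,0)$, we can write
\[
R_\eta+T+K\Big(\|\bxi-\by\|^2+\sum_{k=1}^n(y_k-1)_+^2\Big)=\sum_{i=1}^m\Psi(\widetilde\alpha_i,\widetilde\beta_i)
\]
with $\widetilde\alpha_i,\widetilde\beta_i\in V$. For $\bv=(\by,\bu)\in\R^{2n}_+$, define
\[
G_1(\bv)=\|\by\|^2+\sum_{k=1}^n\Gamma(\xi_k)+\sum_{i=1}^m\Psi(\widetilde\alpha_i,\widetilde\beta_i).
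\]
Every point of $\mathbb{B}$ corresponds to some $\bv\geq\bo$. On $\mathbb{B}$, (\ref{eq:Gamma}) and (\ref{eq:RS}) give
\[
G_1=C_0+H(\by)+K\sum_{k=1}^n(y_k-1)_+^2+\Big(K+\frac1\eta\Big)\|\bxi-\by\|^2.
\]
In particular $G_1=C_0$ at $\by=\bxi=\bo$. Outside $\mathbb{B}$, some $y_k>3$ or some $|\xi_k-y_k|>1$, so $G_1\geq K>C_0$. Thus $G_1$ attains its minimum, and at each minimizer $\bxi=\by$ and $\by$ solves (\ref{eq:HK}).

\emph{Step 3: the matrix.} Write the vector with components $\widetilde\alpha_i-\omega\widetilde\beta_i$ as $\mathbf{B}(\omega)\bv+\mathbf{r}(\omega)$. Both $\mathbf{B}$ and $\mathbf{r}$ are affine in $\omega$ with rational coefficients. Let $\bx=(\bv,\bz,x_I)$, where $\bz\in\R^m$ and $I=2n+m+1$, and put $\zeta=z_1+\dots+z_m$. Let $\mathbf{1}$ be the vector of ones. With an integer $D>0$ to be chosen, the rows are
\begin{align*}
F_{\bv}&=\big(\by,\ 2\bu-(Y+\omega)\mathbf{1}\big)-\mathbf{B}(\omega)^\top\bz,\\
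F_{\bz}&=\mathbf{B}(\omega)\bv+\mathbf{r}(\omega)+\bz,\\
F_I&=(1+\omega)x_I-D-\zeta/m.
\end{align*}
The terms with $\mathbf{B}(\omega)$ are skew-symmetric, so
\[
\bx^\top\mathbf{A}(\omega)\bx=\|\by\|^2+2\|\bu\|^2+\|\bz\|^2+(1+\omega)x_I^2-x_I\zeta/m.
\]
Since $|\zeta|/m\leq\|\bz\|$, this proves (i).

\emph{Step 4: the last row forces $\bz=\bo$.} Let $\varphi(\bv,\bz)$ be the square root of the total contribution of the first $2n+m$ rows. Then $\varphi(\bv,\bo)^2=G_1(\bv)$. Put $\varphi_*=\sqrt{\min G_1}$, so that $\varphi_*\leq K$.

When $\bo$ is replaced by $\bz\geq\bo$, the residual of the rows of $\bv$ changes by at most $\|\mathbf{B}(\omega)^\top\bz\|$ in norm. The residual of the rows of $\bz$ changes by exactly $\bz$. With the rational number $\Lambda_1=1+\E\{\|\mathbf{B}(\omega)\|_F^2\}$, where $\|\cdot\|_F$ is the Frobenius norm, the triangle inequality gives $\varphi(\bv,\bz)\geq\varphi_*-\Lambda_1\zeta$. Hence
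\[
\varphi(\bv,\bz)^2\geq\varphi_*^2-2K\Lambda_1\zeta.
\]

The function $x\mapsto\E\{\min(x,(1+\omega)x-1)^2\}$ is continuous, positive and coercive on $[0,\infty)$. So it has a minimum $c_*>0$, which depends only on the law. By homogeneity, the least contribution of the last row over $x_I\geq0$ is $c_*(D+\zeta/m)^2$. Therefore
\[
G(\bx)\geq\varphi_*^2+c_*D^2+2\zeta\Big(\frac{c_*D}{m}-K\Lambda_1\Big),
\]
and the value $\varphi_*^2+c_*D^2$ is attained with $\bz=\bo$. Using a fixed positive rational lower bound for $c_*$, choose $D>mK\Lambda_1/c_*$. Then every solution has $\bz=\bo$, and its part $\bv$ minimizes $G_1$. By Step 2, this proves (ii).
\end{proof}

\begin{theorem}\label{thm:matrix}
Let $\omega$ have the density {\rm(\ref{eq:density})}. There are an integer $I$ and a computable family $(\Ins_e)$ of instances of order two and dimension $I$ with the following properties.
\begin{enumerate}[{\rm (i)}]
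\item In each instance, $\bx^\top\mathbf{A}(\omega)\bx\geq\frac12\|\bx\|^2$ for all $\bx\in\R^I$ and $\omega\geq0$.
\item For every computable map $e\mapsto\bx_e\in\mathbb{Q}^I$, there is $e$ such that $\|\bx_e-\bx_*\|>1$ for every solution $\bx_*$ of $\Ins_e$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $j=1,2$, let $H_{j,e}(\by^j)$ be the function of Lemma \ref{lem:code} for the system that expresses $e\in S_j$. Let $s_j$ be the corresponding linear form $s$. Apply Lemma \ref{lem:matrix} to the elementary function
\[
H_{1,e}(\by^1)+H_{2,e}(\by^2)+(s_1s_2)^2.
\]
The dimension does not depend on $e$, and (i) holds.

Suppose that $e\in S_1$. Then $e\notin S_2$, so $H_{2,e}\geq0$ on the box by Lemma \ref{lem:code} (a) and (b). By Lemma \ref{lem:code} (c), the minimum in (\ref{eq:HK}) is negative. So every minimizer has $H_{1,e}(\by^1)<0$, and hence $s_1\geq\frac12$. If $s_2>0$, then replacing $\by^2$ by $\bo$ would strictly decrease (\ref{eq:HK}). Thus $s_1-s_2\geq\frac12$ at every solution. In the same way, $s_1-s_2\leq-\frac12$ at every solution if $e\in S_2$.

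Let $\Ins_e$ be this instance with $\bq(\cdot)$ multiplied by $4I$. Since $N=2$, the solution set is multiplied by $4I$. The linear form $s_1-s_2$ has norm at most $\sqrt I<2I$. So, at every point within distance $1$ of a solution of $\Ins_e$, it is positive if $e\in S_1$ and negative if $e\in S_2$.

Put $g(e)=2$ if $s_1-s_2>0$ at $\bx_e$, and $g(e)=1$ otherwise. By (\ref{eq:diag}), $e\in S_{g(e)}$ for some $e$. This $e$ satisfies (ii).
\end{proof}

\subsection{The solution set for a given $\bq(\cdot)$}

By \cite[Theorem 4.3]{CQW}, the stochastic $R_0$ property characterizes the tensors whose solution set is nonempty and bounded for all $\bq(\cdot)$. For our two main laws, this property is decidable by Proposition \ref{prop:positive}. We now show that there is no decidable characterization for a single $\bq(\cdot)$.

\begin{theorem}\label{thm:given}
Suppose that $N\geq3$ and $\omega$ is admissible, or that $N=2$ and $\omega$ has the density {\rm(\ref{eq:density})}. Each of the following questions is undecidable for instances of order $N$ in some fixed dimension.
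\begin{enumerate}[{\rm (i)}]
\item Given that the solution set is nonempty, is it bounded?
\item Is the solution set nonempty?
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H_e$ be the function of Lemma \ref{lem:code} for the system that expresses $e\in S_1$. If $N\geq3$, apply Lemma \ref{lem:tensor} to its homogenization (\ref{eq:hat}). If $N=2$, apply Lemma \ref{lem:matrix} to $H_e$. We obtain a computable family of fixed dimension, with objectives $G_e$ and nonempty compact solution sets $X_e$. One of the coordinates of $\bx$ is the variable $b$ of Lemma \ref{lem:code}.

If $e\in S_1$, the minimum of $\widehat H_e$ on the nonnegative unit vectors, or of (\ref{eq:HK}), is negative. By Lemma \ref{lem:code} (a), $b>0$ throughout $X_e$. If $e\notin S_1$, this minimum is zero, because $H_e(\bo)=0$. By Lemma \ref{lem:code} (b), $b=0$ throughout $X_e$.

(i) Add a variable $v$ with the row $b^{N-1}$. The objective becomes $G_e(\bx)+\min(v,b^{N-1})^2$, and the solution set becomes
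\[
\{(\bx,v):\bx\in X_e,\ v\geq0,\ vb=0\}.
\]
This set is nonempty, and it is bounded if and only if $e\in S_1$.

(ii) Instead, add a variable $v$ with the row $0$, and a variable $v'$ with the row $v^{N-1}-\omega b^{N-1}$. The new rows contribute at least $\Psi(v^{N-1},b^{N-1})$, with equality when $v'=0$. This quantity tends to zero as $v\to\infty$, so the infimum of the new objective is $\min G_e$. The quantity is zero if $b=0$. It is positive if $b>0$, because $\omega$ is unbounded. Hence the infimum is attained if and only if $e\notin S_1$.

Since $S_1$ is undecidable, so are both questions.
\end{proof}

\section{Concluding remarks}\label{sec:5}

For a Poisson law with rational mean and $N\geq3$, and for the density (\ref{eq:density}) and $N\geq2$, the stochastic $R_0$ property can be checked and gives a computable bound on the solutions and a computable optimal value. It does not give an algorithm that locates a global solution. Strengthening it to strict copositivity of every realization does not help, and in the matrix case neither does uniform positive definiteness.

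Che, Qi and Wei \cite[Section 5, question (c)]{CQW} asked for conditions under which the ERM solution set of a stochastic polynomial complementarity problem is nonempty and bounded. That class contains the STCP. By Theorem \ref{thm:given}, no decidable condition on an instance, including its $\bq(\cdot)$, can be both necessary and sufficient.

Our proofs use the ``min'' function and the infinitely many break points of $\psi$. We have not tried to make the dimensions small. The following questions remain open.
\begin{enumerate}[(a)]
\item Can ERM solutions be approximated by an algorithm when $\A(\cdot)$ is stochastic $R_0$ and $\omega$ is uniform or Gaussian?
\item Do Theorems \ref{thm:matrix} and \ref{thm:given} hold for $N=2$ and a Poisson law?
\item Do the results hold for the Fischer--Burmeister function, or for symmetric tensors?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BHV} A. Bastounis, A. C. Hansen and V. Vla\v{c}i\'c, The extended Smale's 9th problem, arXiv:2110.15734.

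\bibitem{CQW} M. Che, L. Qi and Y. Wei, Stochastic $R_0$ tensors to stochastic tensor complementarity problems, Optim. Lett. 13 (2019), 261--274; arXiv:1808.03436.

\bibitem{CF} X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, Math. Oper. Res. 30 (2005), 1022--1038.

\bibitem{CZF} X. Chen, C. Zhang and M. Fukushima, Robust solution of monotone stochastic linear complementarity problems, Math. Program. 117 (2009), 51--80.

\bibitem{Davis} M. Davis, Hilbert's tenth problem is unsolvable, Amer. Math. Monthly 80 (1973), 233--269.

\bibitem{deBoor} C. de Boor, A Practical Guide to Splines, Springer, New York, 1978.

\bibitem{DCW} S. Du, M. Che and Y. Wei, Stochastic structured tensors to stochastic complementarity problems, Comput. Optim. Appl. 75 (2020), 649--668.

\bibitem{DS} M. Dyer and L. Stougie, Computational complexity of stochastic programming problems, Math. Program. 106 (2006), 423--432.

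\bibitem{FCF} H. Fang, X. Chen and M. Fukushima, Stochastic $R_0$ matrix linear complementarity problems, SIAM J. Optim. 18 (2007), 482--506.

\bibitem{HKW} G. A. Hanasusanto, D. Kuhn and W. Wiesemann, A comment on ``Computational complexity of stochastic programming problems'', Math. Program. 159 (2016), 557--569.

\bibitem{HL} C. J. Hillar and L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013), Article 45.

\bibitem{Jeroslow} R. G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints, Oper. Res. 21 (1973), 221--224.

\bibitem{LBK} Y. Lee, H. Boche and G. Kutyniok, Computability of optimizers, arXiv:2301.06148.

\bibitem{Matiyasevich} Y. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, Cambridge, MA, 1993.

\bibitem{MZQ} Z. Ming, L. Zhang and L. Qi, Expected residual minimization method for monotone stochastic tensor complementarity problem, Comput. Optim. Appl. 77 (2020), 871--896.

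\bibitem{Richardson} D. Richardson, Some undecidable problems involving elementary functions of a real variable, J. Symbolic Logic 33 (1968), 514--520.

\bibitem{SQ} Y. Song and L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.

\bibitem{Specker} E. Specker, Der Satz vom Maximum in der rekursiven Analysis, in: Constructivity in Mathematics, North-Holland, Amsterdam, 1959, 254--265.

\bibitem{Tarski} A. Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd ed., University of California Press, Berkeley, 1951.

\bibitem{Zhang} C. Zhang, Existence of optimal solution for general stochastic linear complementarity problems, Oper. Res. Lett. 39 (2011), 78--82.

\end{thebibliography}

\end{document}
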